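# Testing Whether Stationary Sources Persist When Their Dimension Changes: The Minimax Separation Rate

Claude

*Autonomous unpublished manuscript*

*AMS subject classification.* Primary 62M15; secondary 62G10, 62H15.
*Keywords.* Multivariate time series, spectral matrix, latent sources, two-sample test.

**Abstract.** Latent stationary sources extracted from two epochs of a recording may have different dimensions $d_1\le d_2$, and each set is known only up to linear mixing. We ask whether one can test that the sources of the first epoch are still present, with the same spectral matrix, in the second. We propose a statistic that is invariant to the mixing and prove that it is rate optimal. For Gaussian epochs of length $T$ with spectra of smoothness $s\ge1/2$, the smallest detectable squared discrepancy per source is of order
$$\min\Big\{1,\ \big(\sqrt{d_1d_2}/T\big)^{4s/(4s+1)}+d_2/T\Big\}.$$
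This holds on any fixed frequency band and for all $d_1,d_2,T$, with no logarithmic gap. Thus the geometric mean of the two dimensions governs long epochs, and the larger dimension governs short ones.

## 1 Introduction

Multichannel brain recordings are often summarized, epoch by epoch, through latent stationary sources. Sundararajan, Frostig and Ombao (2019) do this for local field potentials recorded from a rat before and after an induced stroke, and find that the number of sources rises after the stroke. With the nonstationary part removed, their model for two epochs reads
$$X_{i,t}=A_iY_{i,t},\qquad Y_{i,t}\in\mathbb R^{d_i},\quad t=1,\dots,T,\quad i=1,2,\tag{1}$$
with unknown mixing matrices $A_i$. To compare epochs with $d_1\ne d_2$ they introduce the FS-ratio, the share of the integrated squared norm of the spectral matrix that falls in a band. They also test equality of two spectral matrices over a band. That test requires $d_1=d_2$ and a common basis.

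Did the stroke only add sources, or did it change those that were already there? The equality test does not apply, and Example 2.1 below shows that the FS-ratio cannot decide. The relevant null hypothesis is that some linear image of the second process has the spectrum of the first. We determine how small a departure from this hypothesis can be detected. The answer has three consequences.

(i). When $d_1=d_2=d$, the problem is as hard as a univariate comparison with only $T/d$ observations.

(ii). When $d_1<d_2$ and the epochs are long, the effective length is $T/\sqrt{d_1d_2}$. In particular, searching for one source among $d_2$ costs only a factor $\sqrt{d_2}$.

(iii). Every fixed discrepancy can be detected with uniformly vanishing error if and only if $d_2/T\to0$.

Equality of spectra in a common basis has been studied by Eichler (2008), Dette and Paparoditis (2009) and Jentsch and Pauly (2015). Nadin, Krivobokova and Enikeeva (2026) treat the univariate Gaussian two-sample problem, where the separation rate is the classical $T^{-2s/(4s+1)}$. High-dimensional spectral inference, as in Chang et al. (2023) and Hellstern, Kim and Shojaie (2026), also works in given coordinates. For independent observations in given coordinates, with $d/T$ bounded, a departure from a specified identity covariance is detectable at squared size $1/T$ per coordinate (Cai and Ma, 2013), so the dimension costs nothing there.

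Among problems with an unknown alignment, Collier (2012) tests equality of two curves up to a shift, and Pospisil et al. (2024) estimate Procrustes distances from paired samples. Our discrepancy is a spectral version of the projection distance of Cai and Lim (2022). We know of no earlier separation rate for spectra compared up to mixing.

Several tools are borrowed. Sample splitting for quadratic functionals goes back at least to Bickel and Ritov (1988), and our lag window is that of Politis and Romano (1995). Second moments over a hidden symmetry are used by Wu, Xu and Yu (2023), and invariant polynomials by Kunisky, Moore and Wein (2024). The group integral in Lemma A.4 is related to those of Sundborg (2000). For $d_1=1$, the term $d_2/T$ reflects the spiked covariance threshold (Onatski, Moreira and Hallin, 2013). Covering bounds for polynomial images, akin to Lemma A.2, appear in Zhang and Kileel (2023).

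Section 2 defines the statistic and states the results. Section 3 discusses their limits, and the Appendix contains the proofs.

## 2 Methodology

We define the discrepancy and its estimator first. The assumptions and the matching bounds follow in Section 2.1.1.

### 2.1 The aligned spectral discrepancy

Let $d_1\le d_2$. By passing to the column space of $A_i$, we take $A_i$ to be square and invertible. Put $\Gamma_i(u)=E(Y_{i,t+u}Y_{i,t}^\top)$, normalized by $\Gamma_i(0)=I$, and let
$$g_i(\omega)=\sum_u\Gamma_i(u)e^{-\mathrm iu\omega}$$
be the spectral matrix, without the factor $1/2\pi$.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb V_{d,k}=\{V\in\mathbb R^{d\times k}:V^\top V=I\}$. For Hermitian matrix functions and a band $0\le a<b\le\pi$, put
$$\langle F,H\rangle_{a,b}=\frac1{2\pi}\int_a^b\operatorname{tr}\{F(\omega)H(\omega)\}\,d\omega,\qquad \|F\|_{a,b}^2=\langle F,F\rangle_{a,b}.$$
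The *aligned spectral discrepancy* $\Delta\ge0$ is defined by
$$\Delta^2=\frac1{d_1}\min_{V\in\mathbb V_{d_2,d_1}}\|g_1-V^\top g_2V\|_{a,b}^2,\tag{2}$$
and we test $H_0:\Delta=0$. For Gaussian processes and $(a,b)=(0,\pi)$, this says that $(X_{1,t})$ has the law of $(BX_{2,t})$ for some matrix $B$. Indeed, the lag-zero normalization forces $A_1^{-1}BA_2$ to have orthonormal rows.

To estimate $\Delta$, cut each epoch into two consecutive blocks $h=1,2$ of length $n=\lfloor T/2\rfloor$. Let $\widehat\Gamma_i^{(h)}(u)$ be the uncentered sample autocovariances of $X_i$ in block $h$, with divisor $n$. With $w(x)=\min\{1,(2-|x|)_+\}$ and an integer $q\ge1$, set
$$\widehat f_i^{(h)}(\omega)=\sum_uw(u/q)\widehat\Gamma_i^{(h)}(u)e^{-\mathrm iu\omega},\qquad \widehat g_i^{(h)}=\widehat\Sigma_i^{-1/2}\widehat f_i^{(h)}\widehat\Sigma_i^{-1/2},$$
where $\widehat\Sigma_i=\{\widehat\Gamma_i^{(1)}(0)+\widehat\Gamma_i^{(2)}(0)\}/2$. The statistic is
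$$\widehat\Delta^2=\frac1{d_1}\Big(\min_{V\in\mathbb V_{d_2,d_1}}\big\langle \widehat g_1^{(1)}-V^\top\widehat g_2^{(1)}V,\ \widehat g_1^{(2)}-V^\top\widehat g_2^{(2)}V\big\rangle_{a,b}\Big)_+.\tag{3}$$
Changing $A_i$ only rotates the prewhitened data, and the minimum absorbs rotations. Hence $\widehat\Delta$ does not depend on $A_1,A_2$.

**Example 2.1.** Let $z(\omega)=\frac12\cos\omega$. If $g_1=1$ and $g_2=\operatorname{diag}(1,1+z)$, a source has been added and the old one is unchanged, so $\Delta=0$. Yet the FS-ratio on $(0,\pi/2)$ rises above its former value $1/2$. Conversely, take
$$g_1=\begin{pmatrix}1+z&0\\0&1-z\end{pmatrix},\qquad g_2=\begin{pmatrix}1&ze^{2\mathrm i\omega}\\ze^{-2\mathrm i\omega}&1\end{pmatrix}.$$
These have the same eigenvalues at each frequency, so all FS-ratios agree. But they are trigonometric polynomials of degrees one and three, and rotation preserves the degree. So $\Delta>0$ on every band.

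#### 2.1.1 Theoretical properties of the statistic

Fix $M>1$, $L>0$ and $s\ge1/2$.

**Assumption 1.** The processes $Y_1,Y_2$ are independent, centered, stationary and Gaussian, with $M^{-1}I\preceq g_i(\omega)\preceq MI$ for almost all $\omega$.

**Assumption 2.** For $i=1,2$ and every $V\in\mathbb V_{d_i,d_1}$,
$$\frac1{d_1}\sum_u|u|^{2s}\|V^\top\Gamma_i(u)V\|_F^2\le L^2.$$

**Remark 2.2.** (a). Assumption 2 places all the spectra compared in (2) in one Sobolev ball. It holds whenever $\sum_u|u|^{2s}\|\Gamma_i(u)\|^2\le L^2$.

(b). The sources within an epoch may be dependent, and the mixing matrices may be arbitrarily ill conditioned.

Define $\epsilon_T>0$ by
$$\epsilon_T^2=\Big(\frac{\sqrt{d_1d_2}}T\Big)^{\frac{4s}{4s+1}}+\frac{d_2}T.\tag{4}$$
The first term is at least the second exactly when $T\ge d_2(d_2/d_1)^{2s}$.

**Theorem 2.1.** *For each $\alpha\in(0,1)$ there are $c,C>0$, depending only on $\alpha,s,L,M$, with the following property. Under Assumptions 1 and 2, if $d_2\le cT$ and $q=\lceil\epsilon_T^{-1/s}\rceil$, then*
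$$P\big(|\widehat\Delta-\Delta|>C\epsilon_T\big)\le\alpha.$$
*In particular, rejecting $H_0$ when $\widehat\Delta>C\epsilon_T$ gives level $\alpha$, and power at least $1-\alpha$ whenever $\Delta>2C\epsilon_T$.*

Since $\Delta\le M$ always, the restriction $d_2\le cT$ excludes only cases where the rate is constant. The next result shows that no procedure does better.

**Theorem 2.2.** *For each $\beta\in(0,1)$ there is $c>0$, depending only on $\beta,s,L,M,a,b$, such that for all $T\ge1$ and $1\le d_1\le d_2$, every test satisfies*
$$\sup_{\Delta=0}P(\text{reject})+\sup_{\Delta\ge c\min(\epsilon_T,1)}P(\text{accept})\ge1-\beta.$$
*The suprema are over models (1) that satisfy Assumptions 1 and 2.*

Together the two bounds give the required epoch length.

**Theorem 2.3.** *Fix $\alpha\in(0,1/2)$. There is $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, the least $T$ at which $\Delta=0$ can be tested against $\Delta\ge\epsilon$ with both errors at most $\alpha$ is of order*
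$$\sqrt{d_1d_2}\;\epsilon^{-2-1/(2s)}+d_2\,\epsilon^{-2}.$$
*Neither $\epsilon_0$ nor the implied constants depend on the dimensions.*

All three proofs are in the Appendix. The lower bound uses two constructions. In the first, a random compression of a random spectrum is indistinguishable from an independent spectrum. In the second, two very different families of sources become indistinguishable once they are hidden in dimension $d_2$.

## 3 Concluding remarks

Persistence of sources across a change of dimension can be tested without knowing the mixing, and (4) gives the exact order of the detectable discrepancy. An estimator of $\Delta$ yields a test, so $\min(\epsilon_T,1)$ is also the minimax rate, in probability, for estimating $\Delta$. The lower bound applies to every method of comparison, including those based on FS-ratios.

The results are theoretical, and we have not applied the statistic to data. They assume independent Gaussian epochs from which the nonstationary part has been removed exactly. The minimization in (3) is nonconvex, and we give neither an efficient algorithm nor a numerically calibrated critical value. Finally, for $d_1\ll d_2$ we have not determined whether the first term of (4) remains necessary under the stronger operator-norm condition of Remark 2.2(a).

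## Appendix: Proofs

Write $k=d_1$ and $d=d_2$. Constants $c,C$ may change from line to line and may depend on the fixed parameters of the theorem being proved. Put $m_*=(T/\sqrt{kd})^{2/(4s+1)}$, so that
$$\epsilon_T^2=m_*^{-2s}+d/T,\qquad m_*^{-2s}=\sqrt{m_*kd}/T.\tag{5}$$

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to the band $(-\pi,\pi)$, and $\|H\|_\infty=\sup_\omega\|H(\omega)\|$. The kernel $\mathcal K_q(\omega)=\sum_uw(u/q)e^{-\mathrm iu\omega}$ is twice one Fejér kernel minus another. Hence $(2\pi)^{-1}\int|\mathcal K_q|\le3$. Also $\|\mathcal K_q\|_\infty\le3q$ and $\|\mathcal K_q\|_2^2\le3q$.

We use nets, Gaussian matrix norm bounds, and the Hanson–Wright and Dudley inequalities as in Vershynin (2018). Say that a subset of the ball of radius 16 in a Hilbert space has *entropy* $D\ge1$ if $(2/\eta)^D$ balls of radius $\eta$ cover it for every $\eta\le1$. Two facts will be used repeatedly.

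* If a random linear functional is sub-Gaussian with parameter $\sigma$ on unit vectors, its expected absolute supremum over such a set is at most $C\sigma\sqrt D$.
* Let $\mathcal P$ be a set of $k\times k$ matrix functions, or tuples of matrices, in the unit ball and of entropy $D$. Then $\{BPB^\top:P\in\mathcal P,\ B\in\mathbb R^{r\times k},\ \|B\|\le4\}$ has entropy $C(D+rk)$. To see this, cover the matrices $B$ in operator norm.

### A.1 The upper bound

By invariance we take $X_i=Y_i$. For $d\le cT$ we have $\epsilon_T\le1$. Since $s\ge1/2$, we get $q\le2\min(m_*,T/d)$ and $m_*\le T^{2/3}$. Therefore
$$q^{-2s}\le\epsilon_T^2,\qquad \sqrt{qkd}/T\le2\epsilon_T^2,\qquad q(d+\log2q)\le CT.\tag{6}$$

**Lemma A.1.** *Let $\widehat f=\widehat f_i^{(h)}$ and $\xi=\widehat f-E\widehat f$.*

*(a) For bounded Hermitian $H$ and $x>0$, with probability at least $1-2e^{-x}$,*
$$|\langle\xi,H\rangle|\le C\big(\|H\|_2\sqrt{x/T}+\|H\|_\infty x/T\big).$$

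*(b) $E\|\widehat f\|_\infty\le C$, and the same holds with $4q$ in place of $q$.*

*(c) If $\mathcal H$ has entropy $D$ for $\|\cdot\|_2$, then $E\sup_{H\in\mathcal H}|\langle\xi,H\rangle|\le C\sqrt{D/T}$.*

*Proof.* Extend the block $Y$ by zero. Then $\langle\widehat f,H\rangle=Q_H(Y,Y)$, where
$$Q_H(U,W)=\frac1n\sum_{t,u}U_t^\top J_uW_{t-u},\qquad J_u=\frac{w(u/q)}{2\pi}\operatorname{Re}\int_{-\pi}^\pi H(\omega)^\top e^{-\mathrm iu\omega}d\omega.$$
The block Toeplitz matrix $(J_{t-t'})$ has Frobenius norm at most $\sqrt n\|H\|_2$ and operator norm at most $3\|H\|_\infty$. The covariance of $Y$ is at most $MI$. Hanson–Wright gives (a).

For a complex unit vector $v$, we have $v^*\xi(\omega)v=\langle\xi,\mathcal K_{2q}(\omega-\cdot)vv^*\rangle$. A net of $C^d$ vectors and a grid of $Cq$ frequencies determine $\|\xi\|_\infty$ up to a constant factor, by Bernstein's inequality for trigonometric polynomials. Part (a), a union bound and (6) give $E\|\xi\|_\infty\le C$. Since $\|E\widehat f\|_\infty\le3M$, (b) follows, and the argument also applies to $4q$.

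For (c), take an independent copy $Y'$ and put $U=(Y+Y')/\sqrt2$, $W=(Y-Y')/\sqrt2$. These are independent copies of $Y$, and
$$Q_H(Y,Y)-Q_H(Y',Y')=Q_H(U,W)+Q_H(W,U).$$
By Jensen's inequality it suffices to bound $E\sup_H|Q_H(U,W)|$. Given $W$, this is a Gaussian linear functional of $H$, with variance at most
$$\frac M{n^2}\sum_{t\in\mathbb Z}\Big|\sum_uJ_uW_{t-u}\Big|^2\le\frac Mn\|\widetilde f\|_\infty\|H\|_2^2.$$
Here $\widetilde f$ is the estimate computed from $W$ with parameter $4q$. The inequality follows from Parseval's identity, because the left side involves only sample autocovariances of lag below $4q$, which that window leaves unchanged. Now apply Dudley's inequality and (b). ∎

The next lemma is what avoids a logarithmic loss.

**Lemma A.2.** *If $P$ is a polynomial map of degree at most two from $\mathbb R^r$ to a real Hilbert space, then $\{P(x)/\|P(x)\|:P(x)\ne0\}$ has entropy $Cr$.*

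*Proof.* Identify the span of the range with Euclidean $\mathbb R^N$. Let $Z\subset\mathbb C^N$ be the Zariski closure of the image of $(t,x)\mapsto tP(x)$ on $\mathbb C^{r+1}$. It is irreducible, of dimension $e\le r+1$, and contains the origin and the set in question.

A generic affine subspace of codimension $e$ meets $Z$ in $\deg Z$ points, all in the image. Its preimage is defined by $e$ equations of degree at most three, so Bézout's inequality bounds its number of components by $3^e$. Each component maps to one point, whence $\deg Z\le3^e$.

The classical volume bounds of Lelong and Wirtinger (see Chirka, 1989) state that, for $z\in Z$ and $t>0$,
$$v_et^{2e}\le\operatorname{vol}_{2e}\{y\in Z:|y-z|<t\}\le(\deg Z)\,v_et^{2e},$$
where $v_e$ is the volume of the unit ball of $\mathbb C^e$. For $\eta\le1$, the balls of radius $\eta/2$ around $\eta$-separated unit vectors of $Z$ are disjoint and lie in the ball of radius $3/2$. So there are at most $3^e(3/\eta)^{2e}$ of them. ∎

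**Proof of Theorem 2.1.** Let $\mathcal B$ be the set of pairs $B=(B_1,B_2)$ with $B_i\in\mathbb R^{d_i\times k}$ and $\|B_i\|\le2$. Put
$$F_B=B_1^\top g_1B_1-B_2^\top g_2B_2.$$
Define $\widehat F_B^{(h)}$ likewise from the $\widehat f_i^{(h)}$, and write $\widehat F_B^{(h)}=\bar F_B+\xi_B^{(h)}$, where $\bar F_B$ is the mean.

*Bias.* We have $\{1-w(u/q)(1-|u|/n)_+\}^2\le|u|^{2s}(q^{-2s}+n^{-1})$. Factor $B_i=V_iN_i$ with $V_i\in\mathbb V_{d_i,k}$ and $\|N_i\|\le2$. Assumption 2 and (6) give
$$\|\bar F_B-F_B\|_2\le C\sqrt k\,\epsilon_T.\tag{7}$$

*Linear terms.* With probability at least $1-\alpha/2$, for all $i,h$ and $B\in\mathcal B$,
$$\|\widehat\Sigma_i-I\|\le C\sqrt{d/T},\tag{8}$$
$$\|\xi_B^{(h)}\|_\infty\le C,\qquad\|\xi_B^{(h)}\|_2^2\le C(qk^2+kd)/T,\tag{9}$$
$$|\langle\xi_B^{(h)},\bar F_B\rangle_{a,b}|\le C\sqrt{kd/T}\,\|\bar F_B\|_{a,b}.\tag{10}$$
These follow from Lemma A.1 and Markov's inequality. The first bound in (9) uses part (b), and the others use part (c). For (8), take constant functions $H=vv^\top$. For the second bound in (9), take $H=B_iPB_i^\top$ with $P$ in the unit ball of Hermitian trigonometric polynomials of degree below $2q$, a space of dimension at most $4qk^2$. For (10), take $P=1_{(a,b)}\bar F_B/\|\bar F_B\|_{a,b}$. These functions form a set of entropy $Ckd$ by Lemma A.2.

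*Product term.* Let $p(B)=\langle\xi_B^{(1)},\xi_B^{(2)}\rangle_{a,b}$, and fix $B$. Both factors depend only on the $k$-variate series $V_i^\top Y_i$. Let $P_0$ be the law of these series when their two blocks are made independent.

For each series, the cross-covariance of the blocks has squared Frobenius norm at most $\sum_{u\ge1}u\|V_i^\top\Gamma_i(u)V_i\|_F^2\le L^2k$. By Assumption 1, the canonical correlations between the blocks satisfy $\sum\rho_j^2\le M^2L^2k$ and $1-\rho_j\ge M^{-2}$. The second moment under $P_0$ of the likelihood ratio is the product of $(1-\rho_j^2)^{-1}$ over both series. By Cauchy–Schwarz, every event $\mathcal A$ determined by the two series therefore satisfies
$$P(\mathcal A)\le e^{M^4L^2k}P_0(\mathcal A)^{1/2}.$$

Under $P_0$, condition on the second blocks and apply Lemma A.1(a) with $H=1_{(a,b)}B_i\xi_B^{(2)}B_i^\top$. The event that $\xi_B^{(2)}$ satisfies (9) and
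$$|p(B)|>C\big\{\sqrt{(qk^2+kd)x}+x\big\}/T$$
has $P_0$-probability at most $4e^{-x}$. Its $P$-probability is thus at most $2e^{M^4L^2k-x/2}$.

Since $p$ is a homogeneous quartic polynomial, polarization gives $|p(B)-p(B')|\le C\max_i\|B_i-B_i'\|\sup_{\mathcal B}|p|$ with an absolute $C$. So $\sup_{\mathcal B}|p|$ is at most twice the maximum over a fixed net of size $e^{Ckd}$. Take $x$ to be a large multiple of $kd$ and use (6). Outside a further event of probability $\alpha/2$,
$$\sup_{\mathcal B}|p|\le Ck\epsilon_T^2.\tag{11}$$

*Conclusion.* For $x,e\ge0$, the inequality $|y-x^2|\le ex+e^2$ implies $|\sqrt{y_+}-x|\le2e$. Thus (7), (10) and (11) give, uniformly on $\mathcal B$,
$$\Big|\big(\langle\widehat F_B^{(1)},\widehat F_B^{(2)}\rangle_{a,b}\big)_+^{1/2}-\|F_B\|_{a,b}\Big|\le C\sqrt k\,\epsilon_T.$$
For $V\in\mathbb V_{d,k}$ take $B=(\widehat\Sigma_1^{-1/2},\widehat\Sigma_2^{-1/2}V)$. By (8) and $d\le cT$, this pair lies in $\mathcal B$, and $\|F_B-(g_1-V^\top g_2V)\|_2\le C\sqrt{kd/T}$. Minimizing over $V$ finishes the proof. ∎

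### A.2 The lower bound

Consider the auxiliary experiment $\mathcal E(m,n)$, where $n$ is now a free integer. For $i=1,2$ and $j=1,\dots,m$, we independently observe $n$ vectors with law $N(0,I+H_{ij})$, where $H_{ij}$ is real symmetric of order $d_i$.

Call $H=(H_{ij})$ *nested* if $H_{1j}=V^\top H_{2j}V$ for all $j$ and some $V\in\mathbb V_{d,k}$. Call it *admissible* if, for all $i,j$ and all $B\in\mathbb R^{d_i\times k}$ with $\|B\|\le1$,
$$\|H_{ij}\|\le c_0,\qquad\frac1{mk}\sum_{j'}\|B^\top H_{ij'}B\|_F^2\le c_0m^{-2s}.$$
Finally, put
$$\operatorname{dist}(H)^2=\frac1{mk}\min_{\|B\|\le2}\sum_j\|H_{1j}-B^\top H_{2j}B\|_F^2.$$

**Lemma A.3.** *There are $c_0,c,n_0>0$ such that the following holds if $n\ge n_0$ and $mn\ge12T$. To each admissible $H$ corresponds a model (1) satisfying Assumptions 1 and 2, with $\Delta\ge c\operatorname{dist}(H)$, and with $\Delta=0$ if $H$ is nested. Its data can be generated exactly from those of $\mathcal E(m,n)$, without knowledge of $H$.*

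*Proof.* We may increase $T$ to $\lfloor mn/12\rfloor$, so that $T/m$ is large. Fix a nonzero smooth $\varphi:\mathbb R\to[0,1]$ supported in $(0,1)$. Let $\varphi_j$ be even and $2\pi$-periodic, and equal to $\varphi\{m(\omega-a)/(b-a)-j+1\}$ on $[0,\pi]$. With $J=4T$ and $\omega_l=2\pi l/J$, set
$$\phi_j(\omega)=\frac1J\sum_{l=0}^{J-1}\varphi_j(\omega_l)\mathcal K_T(\omega-\omega_l).$$
These functions are real and even. The $\varphi_j$ have disjoint supports, and each Fejér kernel in $\mathcal K_T$ has grid average one. Hence $\sum_j|\phi_j|\le3$.

In this proof a hat denotes a Fourier coefficient. We claim that, for $x\in\mathbb R^m$ and $x_0\in\mathbb R$,
$$\sum_u|u|^{2s}\Big|\sum_jx_j\widehat\phi_j(u)\Big|^2\le Cm^{2s-1}|x|^2,\qquad\Big\|x_0+\sum_jx_j\phi_j\Big\|_{a,b}^2\ge\frac{c|x|^2}m.\tag{12}$$
Let $f=\sum x_j\varphi_j$. Disjointness of supports gives $\sum|u|^{2r}|\widehat f(u)|^2\le C_rm^{2r-1}|x|^2$ for integers $r\ge0$, and Hölder's inequality extends this to real $r\ge0$. Since $\varphi$ is nonconstant, integration over each of the $m$ cells gives $\|x_0+f\|_{a,b}^2\ge c|x|^2/m$.

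The coefficients of $\sum x_j\phi_j$ are $w(u/T)\{\widehat f(u)+e(u)\}$, where $e(u)=\sum_{l\ne0}\widehat f(u+lJ)$. Cauchy–Schwarz with $r=s+1$ gives
$$\sum_{|u|<2T}|e(u)|^2+\sum_{|u|>T}|\widehat f(u)|^2\le C(m/T)^{2s+2}|x|^2/m.$$
This proves (12) when $T/m$ is large.

Let $X_i$ be Gaussian with spectral matrix $f_i=I+\sum_j\phi_jH_{ij}$ and lag-zero covariance $\Sigma_i$, and put $A_i=\Sigma_i^{1/2}$. Both $f_i$ and $\Sigma_i$ are within $3c_0$ of $I$. For small $c_0$, Assumption 1 holds, and Assumption 2 follows from the first bound in (12) applied entrywise.

If $H$ is nested through $V$, then $\Sigma_2^{1/2}V\Sigma_1^{-1/2}$ lies in $\mathbb V_{d,k}$ and gives $\Delta=0$. In general, for any $V\in\mathbb V_{d,k}$,
$$g_1-V^\top g_2V=\Sigma_1^{-1/2}(f_1-B^\top f_2B)\Sigma_1^{-1/2},\qquad B=\Sigma_2^{-1/2}V\Sigma_1^{1/2},\quad\|B\|\le2.$$
The second bound in (12), applied entrywise, gives $\Delta\ge c\operatorname{dist}(H)$.

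To generate the data, take independent $U_l,W_l$ with law $N(0,I+\sum_j\varphi_j(\omega_l)H_{ij})$ and put
$$X_{i,t}=J^{-1/2}\sum_{l=0}^{J-1}(U_l\cos t\omega_l+W_l\sin t\omega_l).$$
Its autocovariances agree with those of $f_i$ at all lags $|u|\le T$. At each $\omega_l$, at most one value $y=\varphi_j(\omega_l)$ is nonzero. The required vector is then $\sqrt y\,Z+\sqrt{1-y}\,Z'$, where $Z$ is an observation from sample $(i,j)$ and $Z'$ is fresh standard Gaussian noise. This uses at most $8T/m+4\le n$ observations from each sample. ∎

Fix $\delta=\beta/3$. Call $\epsilon$ *undetectable* in $\mathcal E(m,n)$ if there are priors $\pi_0,\pi_1$ on $H$ such that:

* under $\pi_0$, $H$ is admissible and nested with probability at least $1-\delta$;
* under $\pi_1$, $H$ is admissible and $\operatorname{dist}(H)\ge\epsilon$ with probability at least $1-\delta$;
* the two mixture laws of the data are within $\delta$ in total variation.

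Under the conditions of Lemma A.3, every test of $\Delta=0$ against $\Delta\ge c\epsilon$ then has error sum at least $1-\beta$.

**Lemma A.4.** *There is a constant $K\ge1$ such that, if $m\ge Kd/k$, $n\ge k+K\log2m$ and*
$$N=\big\lceil K\max\{n\sqrt{mk/d},\ m^{2s}k\}\big\rceil,$$
*then $\frac12\sqrt{k/N}$ is undetectable in $\mathcal E(m,n)$.*

*Proof.* Constants $C$ in this proof do not depend on $K$. Let $G_j$ be independent standard Gaussian $d\times N$ matrices, and let $V$ be independent and uniform on $\mathbb V_{d,k}$. Under both priors put $H_{2j}=G_jG_j^\top/N-I$. Under $\pi_0$ put $H_{1j}=V^\top H_{2j}V$. Under $\pi_1$ define $H_{1j}$ in the same way from independent copies of the $G_j$.

*Admissibility and separation.* Since $N\ge Kmk$, we have
$$E\max_j\|H_{2j}\|\le C\sqrt{(d+\log m)/N}\le C/\sqrt K,\qquad E\max_j\|G_j\|\le C\sqrt N.$$
The decoupling argument of Lemma A.1(c) gives
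$$E\sup_{P\in\mathcal P}\Big|\sum_j\operatorname{tr}(H_{2j}P_j)\Big|\le C\sqrt{D/N}\tag{13}$$
for any set $\mathcal P$ of tuples with entropy $D$. Indeed, the conditional variance is now at most $N^{-2}\max_j\|G_j\|^2\sum_j\|P_j\|_F^2$. Apply (13) to the tuples $(BP_jB^\top)$ with $\|B\|\le1$ and $\sum\|P_j\|_F^2\le1$. As $mk\ge d$,
$$E\sup_{\|B\|\le1}\Big(\sum_j\|B^\top H_{2j}B\|_F^2\Big)^{1/2}\le C\sqrt{mk^2/N}.$$
The compressions $H_{1j}$ inherit these bounds. Hence admissibility has probability at least $1-\delta/3$ for large $K$.

Let $h^2=\sum_j\|H_{1j}\|_F^2$. Its summands are independent, with mean $k(k+1)/N$. They are nonnegative Gaussian polynomials of degree four, so by hypercontractivity their second moments are at most a constant times their squared means. As $m\ge K$, Chebyshev's inequality gives $h^2\ge mk^2/(2N)$ with probability at least $1-\delta/3$. By Cauchy–Schwarz,
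$$\Big(\sum_j\|H_{1j}-B^\top H_{2j}B\|_F^2\Big)^{1/2}\ge h-\frac1h\sum_j\operatorname{tr}(H_{2j}BH_{1j}B^\top).\tag{14}$$
Under $\pi_1$, condition on $(H_{1j})$ and use (13). With probability at least $1-\delta/3$, the subtracted term is at most $C\sqrt{kd/N}$ for all $\|B\|\le2$. Since $mk\ge Kd$, we obtain $\operatorname{dist}(H)\ge\frac12\sqrt{k/N}$.

*Reduction to jointly Gaussian matrices.* Under $\pi_0$, the two samples with index $j$ can be written as $V^\top G_j\Xi_{1j}/\sqrt N$ and $G_j\Xi_{2j}/\sqrt N$, with independent standard Gaussian $N\times n$ matrices $\Xi_{ij}$. In the polar decomposition $\Xi_{ij}=U_{ij}\Theta_{ij}$, the factors are independent and $U_{ij}$ is uniform on $\mathbb V_{N,n}$. So the data are a randomization of
$$Z_1=(V^\top G_jU_{1j})_j,\qquad Z_2=(G_jU_{2j})_j.$$
Under $\pi_1$, the same randomization is applied to independent standard Gaussian arrays. Under $\pi_0$, given $V$ and the $U_{ij}$, the arrays are jointly Gaussian with standard marginals and cross-covariance $V^\top\otimes\Lambda$, where $\Lambda=\bigoplus_jU_{1j}^\top U_{2j}$.

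A coordinate of a uniform unit vector in $\mathbb R^N$ exceeds $t$ in modulus with probability at most $2e^{-Nt^2/2}$. Two $1/4$-nets then show that $\|\Lambda\|^2\le\rho:=48n/N$, except with probability at most $2me^{-n}\le\delta/2$. Condition on this event. For large $K$,
$$\rho\le1/2,\qquad m\rho^2k/d\le48^2/K^2.\tag{15}$$

*The second moment.* Let $S^\ell$ denote the $\ell$th symmetric tensor power. The likelihood ratio of a Gaussian pair against independence is the kernel of the conditional expectation operator. By Mehler's formula, this operator acts on the $\ell$th Wiener chaos as $S^\ell$ of the cross-covariance. The conditioned mixture therefore satisfies
$$1+\chi^2=\sum_{\ell\ge0}\|ES^\ell(V^\top\otimes\Lambda)\|_F^2.$$
Let $Q=\bigoplus_jQ_j$ have independent Haar blocks in $O(n)$. Since $\Lambda Q$ has the law of $\Lambda$,
$$ES^\ell(V^\top\otimes\Lambda)=ES^\ell(I\otimes\Lambda)\,ES^\ell(V^\top\otimes Q).$$
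The first factor has norm at most $\rho^{\ell/2}$. Let $R=V^\top V'$, with $V'$ an independent copy of $V$. Then $R$ is distributed as the $k\times k$ corner of a Haar matrix in $O(d)$, and
$$1+\chi^2\le\sum_\ell\rho^\ell E\operatorname{tr}S^\ell(R\otimes Q)=E\det(I-\rho R\otimes Q)^{-1}.\tag{16}$$

We use three classical facts about Schur polynomials $s_\lambda$, evaluated at eigenvalues (Macdonald, 1995, I.4, I.5 and VII.3).

1. $\det(I-X\otimes Y)^{-1}=\sum_\lambda s_\lambda(X)s_\lambda(Y)$.
2. $\prod_{i\le j}(1-x_ix_j)^{-1}$ is the sum of $s_\lambda(x)$ over partitions with even rows. The product over $i<j$ is the sum over partitions with even columns.
3. $Es_\lambda(R)=0$ unless $\lambda=2\mu$ has at most $k$ rows, in which case
$$Es_{2\mu}(R)=\prod_{(i,j)\in\mu}\frac{k-i+2j-1}{d-i+2j-1}.$$

Let $x_1,\dots,x_k$ be the eigenvalues of $R$. Apply fact 3 to $Q_j$, with both dimensions equal to $n\ge k$. With facts 1 and 2, the right side of (16) becomes $E\prod_{i\le j}(1-\rho^2x_ix_j)^{-m}$.

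Multiplying the integrand by $\prod_{i<j}(1-\rho^2x_ix_j)^{-m}$ only adds Schur polynomials with nonnegative coefficients, by fact 2 and the Littlewood–Richardson rule. These have nonnegative expectations by fact 3. Writing $p_l=\operatorname{tr}R^l$, we conclude that
$$1+\chi^2\le E\prod_{i,j}(1-\rho^2x_ix_j)^{-m}=E\exp\Big(m\sum_{l\ge1}\frac{\rho^{2l}}lp_l^2\Big).\tag{17}$$

We claim that $\|p_l^2\|_{\psi_1}\le Cl^2k/d$, where $\|X\|_{\psi_1}=\inf\{t>0:Ee^{|X|/t}\le2\}$. This is trivial for $d\le2$, so let $d\ge3$. The power sum $p_l$ is the alternating sum of the hook Schur polynomials of degree $l$. Only the one-row hook can have even rows, so fact 3 gives $0\le Ep_l\le k/d$.

If $k<d$, we may take the Haar matrix in $SO(d)$ without changing the law of $R$. The function $p_l$ is $l\sqrt k$-Lipschitz in Frobenius norm. Centered 1-Lipschitz functions on $SO(d)$ are sub-Gaussian with parameter $C/\sqrt d$ (Meckes, 2019, Chapter 5), which proves the claim. If $k=d$, deleting the last row and column changes $p_l$ by at most $l$, so the claim follows from the case $k=d-1$.

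By (15), the exponent in (17) has $\psi_1$-norm at most $t=C/K^2$. For $t\le1$, Jensen's inequality gives $1+\chi^2\le2^t$. Taking $K$ large makes the total variation distance at most $\delta$. ∎

The term $d/T$ needs a different construction when $k\ll d$. We use the inequality of Brascamp and Lieb (1976): if a probability density on a convex set is $e^{-U}$ with $\nabla^2U\succeq\lambda I$, then $\operatorname{Var}f\le\lambda^{-1}E|\nabla f|^2$. For a tuple $G$ and a nonempty word $\mathbf j=(j_1,\dots,j_\ell)$, write $G_{\mathbf j}=G_{j_1}\cdots G_{j_\ell}$ and $|\mathbf j|=\ell$.

**Lemma A.5.** *There are absolute constants $m_0,c_1,C>0$ such that, for every $k$, there are $m_0$-tuples $G,\widetilde G$ of symmetric $k\times k$ matrices of norm at most one with*
$$\sum_{\mathbf j}(2m_0)^{-|\mathbf j|}|\operatorname{tr}G_{\mathbf j}-\operatorname{tr}\widetilde G_{\mathbf j}|\le C,\qquad\min_{\|B\|\le4}\sum_j\|G_j-B^\top\widetilde G_jB\|_F^2\ge c_1^2m_0k.$$

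*Proof.* Put $\sigma=1/(8\sqrt k)$. Draw all the matrices independently as $\sigma$ times a standard Gaussian element of the space of symmetric matrices, conditioned to have norm at most one. The conditioning set is convex and symmetric, and has probability at least $3/4$.

The gradient of $\operatorname{tr}G_{\mathbf j}$ has norm at most $|\mathbf j|\sqrt k$. Brascamp–Lieb gives $E|\operatorname{tr}G_{\mathbf j}-\operatorname{tr}\widetilde G_{\mathbf j}|\le|\mathbf j|$. So the first sum has mean at most 2, and is at most 20 with probability at least $0.9$.

A $\chi^2_D$ variable exceeds $D/4$ with probability at least $1/2$. Hence $E\|G_j\|_F^2\ge8c_1^2k$ for an absolute $c_1>0$. Since $\|G_j\|_F^2\le k$, for large $m_0$ we have $h^2:=\sum_j\|G_j\|_F^2\ge4c_1^2m_0k$ with probability at least $0.9$.

Brascamp–Lieb, applied to exponential tilts, shows that unit linear functionals of $\widetilde G$ are sub-Gaussian with parameter $\sigma$. Conditionally on $G$, Dudley's inequality gives
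$$\sup_{\|B\|\le4}\frac1h\sum_j\operatorname{tr}(\widetilde G_jBG_jB^\top)\le C\sigma k\le C\sqrt k$$
with probability at least $0.9$, where $C$ does not depend on $m_0$. Argue as in (14) and take $m_0$ large. ∎

**Lemma A.6.** *There are constants $K'\ge1$ and $c>0$ such that, if $d\ge K'k$ and $n\ge K'd$, then $c\sqrt{d/n}$ is undetectable in $\mathcal E(m_0,n)$.*

*Proof.* Write $m=m_0$ and take $G,\widetilde G$ from Lemma A.5. We choose a small absolute constant $\kappa$, then a small $\eta\le\kappa$, and then a large $K'$. Put
$$r=d-(2m+1)k\ge d/2,\qquad\theta=\eta\sqrt{r/n},\qquad\mathcal W=\{W\in\mathbb R^{r\times k}:\|W^\top W-I\|\le\kappa\}.$$
For $W\in\mathcal W$ define
$$\Phi_j(G,W)=(I-\theta WG_jW^\top)^{-1}-I=\theta WG_jW^\top+O(\theta^2),$$
with the error in operator norm. Let $\gamma$ be the law of an $r\times k$ matrix with independent $N(0,1/r)$ entries, and let
$$\pi_G(dW)\propto1_{\mathcal W}(W)\prod_j\Big[\det(I-\theta WG_jW^\top)^{-n/2}e^{-\frac{n\theta}2\operatorname{tr}(WG_jW^\top)}\Big]\gamma(dW).$$
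This weight is chosen to cancel the normalizing constant of the likelihood.

Let $D_j$ be block diagonal with $2m+1$ blocks of order $k$. Its blocks $2j-1$ and $2j$ are $\tau I$ and $-\tau I$, and the others vanish. Here $\tau=C_2m\kappa\theta$ for a large absolute $C_2$.

Under both priors set $H_{1j}=\theta G_j/2$. Under $\pi_0$ set $H_{2j}=\Phi_j(G,W)\oplus D_j$ with $W\sim\pi_G$. Under $\pi_1$ set $H_{2j}=\Phi_j(\widetilde G,W)\oplus D_j$ with $W\sim\pi_{\widetilde G}$. All these matrices have norm $O(\theta)$, so $H$ is admissible for small $\eta$.

*Nesting under $\pi_0$.* Put $V_0=W(W^\top W)^{-1/2}$ and $E_j=H_{1j}-\frac12V_0^\top\Phi_j(G,W)V_0$. Then $\|E_j\|\le C\kappa\theta\le\tau/(2m)$. Write $E_j=E_j^+-E_j^-$ for the positive and negative parts. Form $V$ by stacking
$$V_0/\sqrt2,\qquad(E_j^+/\tau)^{1/2},\ (E_j^-/\tau)^{1/2}\quad(j=1,\dots,m),\qquad\Big(\tfrac12I-\sum_j(E_j^++E_j^-)/\tau\Big)^{1/2}.$$
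Then $V^\top V=I$ and $V^\top H_{2j}V=H_{1j}$ exactly.

*Separation under $\pi_1$.* Let $\|B\|\le2$, and let $B_0$ consist of its first $r$ rows. The matrix $\widetilde B=\sqrt2W^\top B_0$ has norm at most 4, and
$$H_{1j}-B^\top H_{2j}B=\tfrac\theta2(G_j-\widetilde B^\top\widetilde G_j\widetilde B)+O(m\kappa\theta).$$
For small $\kappa$, Lemma A.5 gives $\operatorname{dist}(H)\ge c_1\theta/4$.

*The mixture densities.* Only the first $r$ coordinates of the second epoch differ between the priors. Their sample covariances $S_j$ are sufficient. Put $Z_j=\sqrt{n/r}(S_j-I)$, and let $\nu$ be the law of $Z=(Z_j)$ under identity covariances. Let $P_G$ and $P_{\widetilde G}$ be its two mixture laws.

For an absolute $C_1\ge1$, the convex set $\mathcal Z=\{\max_j\|Z_j\|\le C_1\}$ has probability at least $1-2me^{-r}\ge1-\delta/8$ under both laws. On $\mathcal Z$, the matrix $\Omega_G=\eta\sum_jG_j\otimes Z_j$ has norm at most $C_1m\eta\le\kappa/8$. By the choice of $\pi_G$, on this set
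$$\frac{dP_G}{d\nu}(Z)\propto\int_{\mathcal W}\exp\Big\{\frac{\eta r}2\sum_j\operatorname{tr}(G_jW^\top Z_jW)\Big\}\gamma(dW)=\det(I-\Omega_G)^{-1/2}\gamma_Z(\mathcal W),$$
where $\gamma_Z$ is centered Gaussian with covariance $r^{-1}(I-\Omega_G)^{-1}$.

Under $\gamma_Z$, for a unit vector $v$, the covariance of $Wv$ has eigenvalues in $r^{-1}[1-\kappa/4,1+\kappa/4]$. A net argument gives $\gamma_Z(\mathcal W)\ge1-2\cdot9^ke^{-c\kappa^2r}\ge1-\delta/8$. Therefore $P_G$ is within $\delta/4$ in total variation of the probability measure
$$\mu_G(dZ)\propto1_{\mathcal Z}(Z)\det(I-\Omega_G)^{-1/2}\nu(dZ).$$
The same holds for $\widetilde G$.

*Comparison of $\mu_G$ and $\mu_{\widetilde G}$.* The density of $\nu$ is proportional to $\prod_j(\det S_j)^{(n-r-1)/2}e^{-n\operatorname{tr}S_j/2}$. On $\mathcal Z$ we have $\frac12I\preceq S_j\preceq2I$, so the Hessian in $Z$ of its negative logarithm is at least $r/16$. The Hessian of $\frac12\log\det(I-\Omega_G)$ is at least $-2\eta^2mk$. Thus Brascamp–Lieb applies to $\mu_G$ with $\lambda=r/32$.

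Expanding the logarithms of the determinants gives
$$\Psi:=\log\frac{d\mu_{\widetilde G}}{d\mu_G}=\text{const}+\frac12\sum_{\mathbf j}\frac{\eta^{|\mathbf j|}}{|\mathbf j|}(\operatorname{tr}\widetilde G_{\mathbf j}-\operatorname{tr}G_{\mathbf j})\operatorname{tr}Z_{\mathbf j}.$$
On $\mathcal Z$ we have $|\nabla\operatorname{tr}Z_{\mathbf j}|\le|\mathbf j|C_1^{|\mathbf j|}\sqrt r$. Since $2mC_1\eta\le1$, Lemma A.5 yields $|\nabla\Psi|\le C\eta\sqrt r$. Consequently
$$\operatorname{TV}(\mu_G,\mu_{\widetilde G})^2\le1-\Big(\int e^{\Psi/2}d\mu_G\Big)^2=\operatorname{Var}_{\mu_G}(e^{\Psi/2})\le\frac8r\sup_{\mathcal Z}|\nabla\Psi|^2\le C\eta^2.$$
This is at most $(\delta/2)^2$ for small $\eta$. ∎

**Proof of Theorem 2.2.** For an integer $m\ge Kd/k$, apply Lemmas A.3 and A.4 with
$$n=\lceil12T/m+k+K\log2m+n_0\rceil\le C(T/m+k\sqrt m).$$
Since $s\ge1/2$ and $d\ge k$, every test has error sum at least $1-\beta$ at squared separation
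$$c\min\{\sqrt{mkd}/T,\ m^{-2s}\}.\tag{18}$$

If $m_*\ge d/k$, then (5) gives $\epsilon_T^2\le2m_*^{-2s}$. Taking $m=\lceil Km_*\rceil$ in (18) proves the theorem in this case.

If $m_*<d/k$, then $\epsilon_T^2\le2d/T$. When $d\le K'k$, take $m=\lceil KK'\rceil$ in (18). When $d>K'k$, apply Lemmas A.3 and A.6 with $n=\lceil12T/m_0+K'd+n_0\rceil$. Both cases give squared separation $c\min(d/T,1)$, as required. ∎

**Proof of Theorem 2.3.** For small $\epsilon_0$, the condition $\epsilon_T\le\epsilon/(3C)$ implies $d\le cT$, and is then sufficient by Theorem 2.1. Conversely, Theorem 2.2 with $\beta<1-2\alpha$ shows that $\epsilon>c\min(\epsilon_T,1)$ is necessary. For $\epsilon_0\le c$ this forces $\epsilon_T<\epsilon/c$. Solving these two conditions for $T$ in (4) gives the stated order. ∎
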